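# EXACT LINEAR CONVERGENCE RATE OF THE GENERALIZED ADMM ABOVE A SHARP THRESHOLD FOR PIECEWISE LINEAR-QUADRATIC PROBLEMS WITH ONE SMOOTH OR STRONGLY CONVEX BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alternating direction method of multipliers (GADMM) converges linearly on solvable convex piecewise linear-quadratic problems, but the known ways of computing its exact rate on a given problem require strict complementarity. We assume instead that one block, viewed as a function of its image in the constraint space, is smooth or strongly convex. For every relaxation factor $\alpha\in(0,2)$ and every penalty, we give an explicit threshold $\rho_0$ such that each GADMM sequence converging more slowly than $\rho_0$ has error $(1-\alpha\mu)^k\omega$, with $\omega\ne0$, up to a geometrically smaller term. The number $\mu$ lies in a finite set that is independent of $\alpha$. Neither strict complementarity nor uniqueness of the solution is needed, and the conclusion can fail at the rate $\rho_0$ itself. When the first block is smooth and the solution is unique, we characterize the worst-case rate above the threshold by a scalar equation and show that it increases strictly with the penalty.

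**Key words.** generalized alternating direction method of multipliers, exact linear convergence rate, piecewise linear multifunction, strict complementarity, LASSO

**AMS subject classifications.** 90C25, 65K10

## 1. Introduction

We study the two-block convex problem

$$\min\ f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad A_1x_1+A_2x_2=b,\quad x_1\in\mathcal X_1,\ x_2\in\mathcal X_2. \tag{1}$$

Here $A_1\in\mathbb R^{\ell\times n}$, $A_2\in\mathbb R^{\ell\times m}$ and $b\in\mathbb R^\ell$, the sets $\mathcal X_1,\mathcal X_2$ are polyhedra, and $f_1,f_2$ are finite convex functions. Given a penalty $\beta>0$ and a relaxation factor $\alpha\in(0,2)$, the GADMM of Eckstein and Bertsekas [1] is

$$\begin{cases}
x_1^{k+1}\in\operatorname{argmin}_{x_1\in\mathcal X_1}\{f_1(x_1)-x_1^\top A_1^\top\lambda^k+\frac\beta2\|A_1x_1+A_2x_2^k-b\|^2\},\\
\hat y^{k+1}=\alpha A_1x_1^{k+1}-(1-\alpha)(A_2x_2^k-b),\\
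x_2^{k+1}\in\operatorname{argmin}_{x_2\in\mathcal X_2}\{f_2(x_2)-x_2^\top A_2^\top\lambda^k+\frac\beta2\|\hat y^{k+1}+A_2x_2-b\|^2\},\\
\lambda^{k+1}=\lambda^k-\beta(\hat y^{k+1}+A_2x_2^{k+1}-b).
\end{cases}\tag{2}$$

The choice $\alpha=1$ gives the classical ADMM.

Han and Yuan [2] proved local linear convergence of (2) for quadratic programs. Yang and Han [3] proved global linear convergence of ADMM when $\partial f_1$ and $\partial f_2$ are piecewise linear multifunctions, and Peng and Zhang [4] extended this to GADMM. Raghunathan and Di Cairano [5] gave rate bounds for quadratic programs that remain valid without strict complementarity. Van Treek, Peña, Vera and Zuluaga [6] placed the best one-step contraction factor between $1-1/K$ and $(1-c/K^2)^{1/2}$, where $K$ is an error bound constant. Giselsson and Boyd [7] and Nishihara et al. [8] obtained worst-case bounds over problems having a block that is both smooth and strongly convex.

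The exact rate on an individual problem has been studied by linearization. Boley [9] and Liang, Fadili and Peyré [10] showed that, under strict complementarity, a single matrix eventually governs the iteration. Erseghe [11] located the eigenvalues of such matrices. Under a condition of the same kind, Poon and Liang [12] proved that the eigenvalues are real when one block is smooth and the penalty exceeds its curvature. They noted that for smaller penalties the trajectory may be either a straight line or a spiral.

Without strict complementarity, the limit lies on the boundary of several affine pieces, and the iterates need not settle in one of them. This degeneracy already occurs at the breakpoints of the solution path of the LASSO

$$\min\ \tfrac12\|Ex_1-d\|^2+\nu\|x_2\|_1\quad\text{s.t.}\quad x_1-x_2=0. \tag{3}$$

In experiments on (3), Peng and Zhang [4] plot the distance to the solution set and report that a larger $\alpha$ helps while a very large $\beta$ hurts. Their guaranteed rate, however, deteriorates as $\alpha\to2$. This suggests the following question about their problem class, degenerate problems included. *Does the ratio of successive distances have a limit, and how exactly does that limit depend on $\alpha$ and $\beta$?*

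We answer it for all sufficiently slow sequences when one block is smooth or strongly convex. Let $\kappa$ be the regularity constant in Assumption 3 below. For (3) one can take $\kappa=\max\{1,\|E\|^2/\beta\}$. Put

$$\mu_0=\frac12\left(1-\sqrt{\frac{\kappa-1}{\kappa+1}}\right),\qquad \rho_0=\max\{\alpha-1,\ 1-\alpha\mu_0\}. \tag{4}$$

We prove that a sequence whose rate exceeds $\rho_0$ approaches its limit along a ray. Its distance ratio tends to $1-\alpha\mu$, where $\mu$ belongs to a finite set independent of $\alpha$. The threshold $\rho_0$ cannot be lowered.

If the first block is $L$-smooth and the solution is unique, with second-order growth constant $\sigma<L/2$, then the slowest $\mu$ solves a scalar equation for every $\beta>2\sqrt{\sigma(L-\sigma)}$. This range is also sharp. For comparison, the real-spectrum result of [12] needs strict complementarity and, for (3), $\beta>L$.

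The proof uses cyclic monotonicity along shifted sequences. This is the multiplier method of Zames and Falb [13] and Willems and Brockett [14], brought to optimization by Lessard, Recht and Packard [15]. We apply it to an exponentially rescaled iteration that need not be stable, in the spirit of the weighted estimates of Agmon and Nirenberg [16] and of dominance analysis [17]. For a linear iteration, our theorem reduces to a statement about the location of eigenvalues. The contribution is that the same threshold holds under arbitrary switching between pieces.

Section 2 contains the assumptions and the fixed-point form of (2). Section 3 proves the basic inequality, and section 4 derives the exact rate. Section 5 treats the dependence on the penalty. Section 6 covers the LASSO and sharpness, and section 7 concludes.

## 2. Preliminaries

### 2.1. Notation and assumptions

A multifunction is *piecewise linear* if its graph is a finite union of polyhedra. A function is *$L$-smooth* if it is finite everywhere and has an $L$-Lipschitz gradient. Define

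$$\begin{aligned}
\varphi_1(y)&=\inf\{f_1(x_1):x_1\in\mathcal X_1,\ A_1x_1=y\},\\
\varphi_2(y)&=\inf\{f_2(x_2):x_2\in\mathcal X_2,\ b-A_2x_2=y\}.
\end{aligned}$$

**Assumption 1.** Problem (1) has a KKT point.

**Assumption 2.** The subdifferentials $\partial f_1$ and $\partial f_2$ are piecewise linear.

**Assumption 3.** For some $i\in\{1,2\}$, the function $\varphi_i/\beta$ or its conjugate is $\kappa$-smooth, where $\kappa\ge1$ if $i=1$ and $\kappa\ge2$ if $i=2$. We call block $i$ *regular*.

The lower bounds on $\kappa$ can always be met by enlarging it. By conjugacy, Assumption 3 holds in each of the following cases:

- $f_i$ is $L$-smooth, $\mathcal X_i$ is the whole space, $A_i$ has full row rank, and $\kappa\ge L/(\beta\lambda_{\min}(A_iA_i^\top))$;
- $f_i$ is strongly convex with modulus $\gamma$, and $\kappa\ge\beta\|A_i\|^2/\gamma$.

To avoid column rank conditions, we work with

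$$v^k=(A_2x_2^k,\lambda^k),\qquad \Omega^*=\{(A_2x_2^*,\lambda^*):(x_1^*,x_2^*,\lambda^*)\text{ is a KKT point}\}.$$

The $\mathcal T_\alpha$-norm used in [4] is a norm on these pairs, and our results on distances hold in every norm.

### 2.2. Fixed-point form

Under Assumptions 1 and 2, each $\varphi_i$ is closed, proper, convex and piecewise linear-quadratic, and the infimum defining it is attained when finite. The proximal map $P_i$ of $\varphi_i/\beta$ is then continuous and piecewise affine [18, 11.32, 11.33, 12.30]. The *reflection* $R_i=2P_i-I$ is nonexpansive. Set

$$H=\tfrac12(I-R_1R_2)=P_2-P_1R_2,\qquad Z^*=H^{-1}(0),$$

$$\Phi(z)=\bigl(b-P_2(z),\ \beta(P_2(z)-z)\bigr).$$

The map $\Phi$ is Lipschitz and has an affine left inverse, so it is bi-Lipschitz onto its image. We recall the Douglas–Rachford form of (2).

**Lemma 2.1** [1]. Under Assumptions 1 and 2, the points $z^k=b-A_2x_2^k-\lambda^k/\beta$ satisfy

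$$z^{k+1}=z^k-\alpha H(z^k),\qquad v^k=\Phi(z^k)\qquad(k\ge1). \tag{5}$$

Every orbit of (5) arises from (2) by taking $v^0=\Phi(z^0)$. Moreover, $\Omega^*=\Phi(Z^*)$ and $z^k$ converges to some $z^\infty\in Z^*$.

*Proof.* Put $y^k=b-A_2x_2^k$. The last two lines of (2) give $z^{k+1}=\hat y^{k+1}-\lambda^k/\beta$ and $y^{k+1}=P_2(z^{k+1})$. Whenever $y^k=P_2(z^k)$, the first line gives $A_1x_1^{k+1}=P_1(y^k+\lambda^k/\beta)=P_1R_2(z^k)$. This proves (5) and the converse statement.

With $y=P_2(z)$ and $\lambda=\beta(y-z)$, we always have $-\lambda\in\partial\varphi_2(y)$, and $H(z)=0$ means $\lambda\in\partial\varphi_1(y)$. These are the KKT conditions. Convergence holds because $I-\alpha H$ is averaged and has a fixed point. ∎

Write $v^\infty=\Phi(z^\infty)$. The *rate* of the sequence is

$$\limsup_{k\to\infty}\|v^k-v^\infty\|^{1/k}=\limsup_{k\to\infty}\|z^k-z^\infty\|^{1/k}.$$

Its supremum over all starting points is denoted by $\bar\rho(\alpha,\beta)$.

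For $z^*\in Z^*$, the directional derivative $H'(z^*;\cdot)$ is continuous, piecewise linear and positively homogeneous, and $H(z^*+h)=H'(z^*;h)$ for small $h$. Define

$$\Sigma=\{\mu>0:\ H'(z^*;h)=\mu h\text{ for some }z^*\in Z^*,\ h\ne0\},\qquad \mu_*=\min\Sigma,$$

with $\min\emptyset=\infty$. Each element of $\Sigma$ is an eigenvalue of one of the finitely many affine pieces of $H$. Thus $\Sigma$ is finite. It depends on $\beta$ but not on $\alpha$.

The next lemma is Hoffman's bound [19], applied on each cone of linearity.

**Lemma 2.2.** If $F:\mathbb R^\ell\to\mathbb R^\ell$ is continuous, piecewise linear and positively homogeneous, then there is $\tau>0$ such that $\operatorname{dist}(h,F^{-1}(0))\le\tau\|F(h)\|$ for all $h$.

## 3. A basic inequality for the GADMM

In this section, inner products and norms of sequences are those of $\ell^2(\mathbb Z;\mathbb R^\ell)$. Let $U$ be the shift $(Uz)^k=z^{k+1}$, and put

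$$\Delta=U-I,\qquad J=U-U^{-1}.$$

The operator $J$ is skew-adjoint. For every sequence $q$ and real number $a$,

$$\|Jq\|=\|(U^2-I)q\|\le2\|\Delta q\|,\qquad \langle(U-aI)q,Jq\rangle=\langle q,(I-U^2)q\rangle=\tfrac12\|Jq\|^2. \tag{6}$$

**Lemma 3.1.** Let $R$ be the reflection of a closed proper convex function $\psi$, with $R(0)=0$. Let $\eta=0$, or let $\eta=1/\kappa$ if $\psi$ is $\kappa$-smooth. For a finitely supported sequence $z$, put

$$w^k=R(z^k),\qquad p=\tfrac12(z-w),\qquad \xi=\tfrac12(z+w)-\eta p,$$

$$\delta_j=\|(U^j-I)z\|^2-\|(U^j-I)w\|^2-4\eta\|(U^j-I)p\|^2.$$

Then, for every $j\ge1$,

$$0\le4\langle p,(I-U^{\pm j})\xi\rangle\le\delta_j, \tag{7}$$

and

$$2|\langle w,Jz\rangle|=4|\langle p,J\xi\rangle|\le\delta_1. \tag{8}$$

*Proof.* The function $\chi=\psi^*-\frac\eta2\|\cdot\|^2$ is convex, and $\xi^k\in\partial\chi(p^k)$. Summing

$$\langle\xi^k,p^k-p^{k\mp j}\rangle\ge\chi(p^k)-\chi(p^{k\mp j})$$

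over $k$ gives the lower bounds in (7). The two middle quantities in (7) add up to $\delta_j$, which gives the upper bounds. For $j=1$, their difference is $\pm4\langle p,J\xi\rangle$. Finally, skew-adjointness gives

$$4\langle p,J\xi\rangle=\langle z-w,J(z+w)\rangle=-2\langle w,Jz\rangle.\qquad∎$$

The following inequality concerns arbitrary sequences, not only orbits. It does not use Assumption 2.

**Theorem 3.1.** Let $\varphi_1,\varphi_2$ be closed proper convex functions satisfying Assumption 3. Let $H(z^*)=0$ and $\rho_0<\rho\le1$, and put

$$S(h)=\rho^{-1}\bigl(h-\alpha H(z^*+h)\bigr).$$

There is a constant $C$, depending only on $\alpha,\kappa,\rho$, such that every finitely supported sequence $z$ satisfies

$$\sum_{k\in\mathbb Z}\|z^{k+1}-z^k\|^2\le C\sum_{k\in\mathbb Z}\|z^{k+1}-S(z^k)\|^2. \tag{9}$$

*Proof.* Write $\psi_i=\varphi_i/\beta$. Replacing $(\psi_1,\psi_2)$ by $(\psi_1^*(-\,\cdot),\psi_2^*)$ replaces $(R_1,R_2)$ by $(R_1(-\,\cdot),-R_2)$ and leaves $H$ unchanged. So we may assume that the regular $\psi_i$ is itself $\kappa$-smooth. After translating the functions and adding linear terms, we may also assume that $z^*=0$ and $R_1(0)=R_2(0)=0$.

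Put

$$a=\frac{2-\alpha}{2\rho},\qquad c=\frac{\alpha}{2\rho},\qquad s=\frac{1-a}{c},\qquad \bar s=\frac{1+a}{c}.$$

The condition $\rho>\rho_0$ is equivalent to

$$s>\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad \bar s>1. \tag{10}$$

In particular, $0<a<1$ and $0<c<2$. Define $w^k=R_2(z^k)$, $u^k=R_1(w^k)$ and $r^k=z^{k+1}-S(z^k)$. Then

$$cu=(U-aI)z-r. \tag{11}$$

Set $\varepsilon=\|r\|(\|r\|+\|\Delta z\|)$. The constants in the terms $O(\varepsilon)$ below depend only on $\alpha,\kappa,\rho$. By (6) and (11),

$$2c\langle u,Jz\rangle=\|Jz\|^2+O(\varepsilon). \tag{12}$$

Apply Lemma 3.1 to the pairs $(z,w)$ and $(w,u)$, with $\eta=1/\kappa$ for the regular block and $\eta=0$ for the other. Let $p,\xi$ and $\delta=\delta_1$ refer to the regular block, and let $\delta'$ be the value of $\delta_1$ for the other block. Then $\|\Delta p\|\le\|\Delta z\|$, and

$$D:=\|\Delta z\|^2-\|\Delta u\|^2=\delta+\delta'+\frac4\kappa\|\Delta p\|^2 \tag{13}$$

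is a sum of three nonnegative terms. We claim that

$$\|Jz\|^2\le\Gamma D+O(\varepsilon),\qquad \Gamma=\max\left\{4,\frac{2(\kappa-1)}{s^2}\right\}. \tag{14}$$

*Case 1: block 1 is regular.* Here $w=u+2p$ and $u=\xi-(1-1/\kappa)p$. By (8), $2\langle w,Jz\rangle\le\delta'$. Together with (12), this gives

$$\|Jz\|^2\le c\delta'-4c\langle p,Jz\rangle+O(\varepsilon). \tag{15}$$

The operator $U-aI$ has an inverse of norm at most $1/(1-a)$. Expanding it in a geometric series gives

$$K:=J(U-aI)^{-1}=-a(I-U^{-1})+(1-a^2)\sum_{j\ge2}a^{j-2}(I-U^{-j}).$$

Hence (7) yields $-4\langle p,K\xi\rangle\le a\delta$. Applying (6) to $q=(U-aI)^{-1}p$ gives

$$\langle p,Kp\rangle=\tfrac12\|Jq\|^2\le\frac{2\|\Delta p\|^2}{(1-a)^2}.$$

By (11), $Jz=cKu+Kr$. Also $\langle p,Kr\rangle=-\langle Jp,(U-aI)^{-1}r\rangle=O(\varepsilon)$. Substituting into (15), we obtain

$$\begin{aligned}
\|Jz\|^2&\le c\delta'-4c^2\langle p,K\xi\rangle+4c^2\Bigl(1-\frac1\kappa\Bigr)\langle p,Kp\rangle+O(\varepsilon)\\
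&\le c\delta'+ac^2\delta+\frac{2(\kappa-1)}{s^2}\cdot\frac4\kappa\|\Delta p\|^2+O(\varepsilon).
\end{aligned}$$

Since $c<4$ and $ac^2<4$, (14) follows from (13).

*Case 2: block 2 is regular.* Here $w=z-2p$ and $z=\xi+(1+1/\kappa)p$. By (8),

$$2\langle u,Jz\rangle+4\langle p,Ju\rangle=2\langle u,Jw\rangle\le\delta'.$$

Using (11), (12) and $J(U-aI)=U^2-I-aJ$, we get

$$\|Jz\|^2\le c\delta'+4\langle p,(I-U^2)z\rangle+4a\langle p,Jz\rangle+O(\varepsilon).$$

By (8), $4\langle p,Jz\rangle=4\langle p,J\xi\rangle\le\delta$. By (6) and (7) with $j=2$,

$$4\langle p,(I-U^2)z\rangle\le\|Jz\|^2-\|Jw\|^2+2\Bigl(1-\frac1\kappa\Bigr)\|Jp\|^2.$$

Since $\kappa\ge2$, both $a$ and $c$ are at most $2(\kappa-1)$. Therefore

$$\|Jw\|^2\le c\delta'+a\delta+2(\kappa-1)\frac4\kappa\|\Delta p\|^2+O(\varepsilon)\le2(\kappa-1)D+O(\varepsilon).$$

Nonexpansiveness of $R_1$ and (11) give $\|Jw\|\ge\|Ju\|\ge s\|Jz\|-2\|r\|/c$. Hence $s^2\|Jz\|^2\le\|Jw\|^2+O(\varepsilon)$, and (14) follows.

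*Conclusion.* The sequences $(U+I)\Delta z$ and $(U-I)\Delta z$ are orthogonal. Let $X$ and $Y$ be their squared norms. Then $X=\|Jz\|^2$ and $X+Y=4\|\Delta z\|^2$. Since

$$U-aI=\tfrac{1-a}2(U+I)+\tfrac{1+a}2(U-I),$$

equation (11) gives $4\|\Delta u\|^2=s^2X+\bar s^2Y+O(\varepsilon)$. Thus (14) becomes

$$\bigl(4-\Gamma(1-s^2)\bigr)X+\Gamma(\bar s^2-1)Y\le O(\varepsilon).$$

Both coefficients are positive by (10). Hence $\|\Delta z\|^2\le C'\|r\|(\|r\|+\|\Delta z\|)$, which implies (9). ∎

**Remark 3.1.** Suppose that $H$ is directionally differentiable at $z^*$. Apply (9) to $tz$, divide by $t^2$, and let $t\downarrow0$. This shows that (9) also holds with $S$ replaced by the positively homogeneous map

$$\hat S(h)=\rho^{-1}\bigl(h-\alpha H'(z^*;h)\bigr). \tag{16}$$

## 4. Exact linear convergence rate of the GADMM

We first show that the motion along any segment of an orbit of $\hat S$ is controlled by the motion at its two ends.

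**Lemma 4.1.** Let Assumptions 1–3 hold, let $z^*\in Z^*$, and let $\rho_0<\rho\le1$. There is $C>1$ such that, for every orbit $\zeta^{k+1}=\hat S(\zeta^k)$, the numbers $e_k=\|\zeta^{k+1}-\zeta^k\|^2$ satisfy

$$\sum_{k=i}^je_k\le C(e_i+e_j)\qquad\text{for all }i\le j. \tag{17}$$

*Proof.* Lemma 2.2, applied to $I-\hat S$, provides fixed points $h_-,h_+$ of $\hat S$ with

$$\|\zeta^i-h_-\|\le\tau\sqrt{e_i},\qquad \|\zeta^j-h_+\|\le\tau\sqrt{e_j}.$$

Their nonnegative multiples are also fixed points. Apply Remark 3.1 to the sequence

$$\dots,0,\ \tfrac1Nh_-,\ \tfrac2Nh_-,\dots,h_-,\ \zeta^i,\dots,\zeta^j,\ h_+,\ \tfrac{N-1}Nh_+,\dots,\tfrac1Nh_+,\ 0,\dots$$

In the sum on the right of (9), the orbit segment contributes nothing. The two ramps contribute $(\|h_-\|^2+\|h_+\|^2)/N$. The two junctions contribute

$$\|\zeta^i-h_-\|^2+\|h_+-\zeta^{j+1}\|^2\le\tau^2e_i+(\tau+1)^2e_j.$$

The left side of (9) is at least $\sum_{k=i}^{j-1}e_k$. Letting $N\to\infty$ and adding $e_j$ proves (17). ∎

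**Lemma 4.2.** Suppose that nonnegative numbers $e_k$, $k\ge k_0$, satisfy (17) with some $C>1$. Then either $\liminf e_k^{1/k}>1$ or $\limsup e_k^{1/k}<1$.

*Proof.* Suppose first that $G_j=\sum_{k=k_0}^je_k$ tends to infinity. For large $j$, (17) gives $e_j\ge G_j/(2C)$, so $G_{j-1}\le(1-\frac1{2C})G_j$. Thus $G_j$ and $e_j$ grow at least geometrically.

Otherwise $e_j\to0$, and the tails $T_i=\sum_{k\ge i}e_k$ satisfy $T_i\le Ce_i$. Then $T_{i+1}\le(1-\frac1C)T_i$, so $e_i$ decays geometrically. ∎

We can now prove the main result.

**Theorem 4.1.** Let Assumptions 1–3 hold, let $\alpha\in(0,2)$, and let $\{v^k\}$ be generated by (2) from any starting point. If its rate $\rho$ exceeds $\rho_0$, then $\rho=1-\alpha\mu$ for some $\mu\in\Sigma$, and there are $\omega\ne0$ and $0<\rho'<\rho$ such that

$$v^k=v^\infty+\rho^k\omega+O\bigl((\rho')^k\bigr). \tag{18}$$

Moreover, in every norm, $\rho^{-k}\operatorname{dist}(v^k,\Omega^*)$ has a finite positive limit. In particular,

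$$\lim_{k\to\infty}\frac{\operatorname{dist}(v^{k+1},\Omega^*)}{\operatorname{dist}(v^k,\Omega^*)}=1-\alpha\mu. \tag{19}$$

Conversely, for each $\mu\in\Sigma$ with $\alpha\mu<1$, some starting point has rate $1-\alpha\mu$.

*Proof.* Since the sequence converges, $\rho\le1$. Define $\hat S$ by (16) with this $\rho$ and $z^*=z^\infty$. Put $\zeta^k=\rho^{-k}(z^k-z^\infty)$. Then $\zeta^{k+1}=\hat S(\zeta^k)$ for large $k$, and

$$\limsup_{k\to\infty}\|\zeta^k\|^{1/k}=1. \tag{20}$$

By Lemmas 4.1 and 4.2, the increments of $\zeta^k$ either grow or decay geometrically. Growth contradicts (20). Hence $\zeta^k$ converges geometrically to a fixed point $h$ of $\hat S$, and (20) forces $h\ne0$. Since $z^k\to z^\infty$, it follows that $\rho<1$. The equation $\hat S(h)=h$ now says that $\mu=(1-\rho)/\alpha$ belongs to $\Sigma$.

Let $\hat\Phi=\Phi'(z^\infty;\cdot)$. This map is positively homogeneous and bi-Lipschitz onto its image. For large $k$ we have $v^k-v^\infty=\rho^k\hat\Phi(\zeta^k)$, which gives (18) with $\omega=\hat\Phi(h)$.

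Near $v^\infty$, the set $\Omega^*$ coincides with $v^\infty+\mathcal K$, where

$$\mathcal K=\hat\Phi\bigl(\{g:H'(z^\infty;g)=0\}\bigr)$$

is a closed cone. Since $H'(z^\infty;h)=\mu h\ne0$ and $\hat\Phi$ is injective, $\omega\notin\mathcal K$. Thus

$$\rho^{-k}\operatorname{dist}(v^k,\Omega^*)\to\operatorname{dist}(\omega,\mathcal K)>0,$$

which implies (19).

For the converse, let $H'(z^*;h)=\mu h$ with $h\ne0$ small. Then $z^k=z^*+(1-\alpha\mu)^kh$ is an orbit of (5). ∎

Call the penalty $\beta$ *slow* if $\mu_*<\mu_0$. This property does not involve $\alpha$.

**Corollary 4.1.** Let Assumptions 1–3 hold. If $\beta$ is not slow, then $\bar\rho(\alpha,\beta)\le\rho_0$ for every $\alpha\in(0,2)$. If $\beta$ is slow, then

$$1-\alpha\mu_*\le\bar\rho(\alpha,\beta)\le\max\{1-\alpha\mu_*,\ \alpha-1\}\qquad(0<\alpha<2). \tag{21}$$

In that case, $\bar\rho(\alpha,\beta)=1-\alpha\mu_*$ for $0<\alpha\le2/(1+\mu_*)$.

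*Proof.* Theorem 4.1 gives $\bar\rho\le\max\{\rho_0,1-\alpha\mu_*\}$, which yields both upper bounds. If $\mu_*<\mu_0\le\frac12$, then $\alpha\mu_*<1$, and the converse part of the theorem gives the lower bound. ∎

Part of Theorem 4.1 remains valid without Assumption 2. The next result applies, for example, to all semialgebraic $\varphi_1,\varphi_2$ with a regular block, because Lipschitz semialgebraic maps are directionally differentiable.

**Theorem 4.2.** Let $\varphi_1,\varphi_2$ be closed proper convex functions satisfying Assumption 3. Suppose that an orbit of (5) converges to $z^\infty$ with rate $\rho>\rho_0$, and that $H$ is directionally differentiable at $z^\infty$. Then

$$H'(z^\infty;h)=\frac{1-\rho}{\alpha}h\qquad\text{for some }h\ne0.$$

*Proof.* Define $\hat S$ and $\zeta^k$ as above, and suppose that $\hat S$ has no nonzero fixed point. By compactness and homogeneity, $\|h\|\le\tau\|h-\hat S(h)\|$ for some $\tau$ and all $h$. Together with Remark 3.1, this gives

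$$\sum_k\|g^k\|^2\le C\sum_k\|g^{k+1}-\hat S(g^k)\|^2$$

for every finitely supported sequence $g$.

Since $H$ is Lipschitz and directionally differentiable, $\zeta^{k+1}=\hat S(\zeta^k)+o(\|\zeta^k\|)$. Take $g^k=\zeta^k$ for $i\le k\le j$ and $g^k=0$ otherwise. For large $i$, the interior terms on the right can be absorbed into the left side. The remaining terms are $\|\zeta^i\|^2$ and $\|\hat S(\zeta^j)\|^2\le\rho^{-2}\|\zeta^j\|^2$. Hence the numbers $\|\zeta^k\|^2$ eventually satisfy an inequality of the form (17). Lemma 4.2 then contradicts (20). ∎

## 5. Dependence of the rate on the penalty parameter

Throughout this section, Assumptions 1 and 2 hold, $\varphi_1$ is $L$-smooth with $L>0$, and $\varphi_1+\varphi_2$ has a unique minimizer $y^*$. We take $\kappa=\max\{1,L/\beta\}$. The multiplier $\lambda^*=\nabla\varphi_1(y^*)$ is unique, so $Z^*=\{z^*\}$.

Let $q_1$ and $q_2$ be one half of the second subderivatives of $\varphi_1$ and $\varphi_2$ at $y^*$, for the subgradients $\lambda^*$ and $-\lambda^*$ respectively. They are nonnegative, closed, proper, convex, positively homogeneous of degree two, and independent of $\beta$. Near the origin, the graph of $\partial q_i$ coincides with the translated graph of $\partial\varphi_i$ [18, 13.9, 13.40]. Thus $q_1$ is $L$-smooth, and $H'(z^*;\cdot)$ is the map $H$ of the pair $(q_1,q_2)$.

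The second-order growth constant is

$$\sigma=2\min_{\|y\|=1}\bigl(q_1(y)+q_2(y)\bigr)\in(0,\infty].$$

It is positive because $q_1(y)=q_2(y)=0$ would make $y^*+\epsilon y$ a minimizer for small $\epsilon>0$.

For $0<\gamma<1/L$, define

$$q_1^\gamma(y)=\max_e\Bigl\{q_1(y+e)-\frac{\|e\|^2}{2\gamma}\Bigr\},\qquad q_1^0=q_1.$$

The maximizer is the unique solution of $e=\gamma\nabla q_1(y+e)$. The function $q_1^\gamma$ is convex, positively homogeneous of degree two, and has gradient $\nabla q_1(y+e)$. It is nondecreasing in $\gamma$ and jointly continuous in $(\gamma,y)$. The descent lemma and the bound $\|\nabla q_1\|^2\le2Lq_1$ give

$$q_1\le q_1^\gamma\le\frac{q_1}{1-\gamma L}. \tag{22}$$

Finally, put $t_0=\mu_0/(1-\mu_0)=\kappa-\sqrt{\kappa^2-1}\le1/\kappa$. For $0\le t<t_0$, define

$$F_t=(1-t^2)q_1^{t/\beta}+q_2,\qquad M(t,\beta)=2\min_{\|y\|=1}F_t(y).$$

**Lemma 5.1.** Let $0<t<t_0$. Then $t/(1+t)\in\Sigma$ if and only if $\beta ty\in\partial F_t(y)$ for some $y\ne0$.

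*Proof.* Put $\mu=t/(1+t)$. Every $h$ has a unique decomposition $h=y+u$ with $\beta u\in\partial q_2(y)$. The equation $H'(z^*;h)=\mu h$ says that $y-\mu h$ is the proximal point of $q_1/\beta$ at $y-u$. That is,

$$\nabla q_1\Bigl(\frac{y-tu}{1+t}\Bigr)=\beta\,\frac{ty-u}{1+t}.$$

Set $p=(ty-u)/(1-t^2)$. By homogeneity, the equation becomes $\nabla q_1(y+tp)=\beta p$, or equivalently $\beta p=\nabla q_1^{t/\beta}(y)$. Since $u=ty-(1-t^2)p$, the inclusion $\beta u\in\partial q_2(y)$ then reads $\beta ty\in\partial F_t(y)$. All these steps are reversible. Finally, $y=0$ gives $p=u=h=0$, and $h=0$ gives $y=0$. ∎

**Theorem 5.1.** Under the assumptions of this section, the following hold.

(i) The penalty $\beta$ is slow if and only if the equation

$$M(t,\beta)=\beta t \tag{23}$$

has a root in $(0,t_0)$. In that case $\mu_*=t_*/(1+t_*)$, where $t_*$ is the smallest root.

(ii) If $\beta$ is slow, then every $\beta'>\beta$ is slow and $\mu_*(\beta')<\mu_*(\beta)$. Hence $\bar\rho(\alpha,\beta')>\bar\rho(\alpha,\beta)$ for $0<\alpha\le2/(1+\mu_*(\beta))$.

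(iii) If $\sigma<L/2$, then every $\beta>2\sqrt{\sigma(L-\sigma)}$ is slow, and $\beta\mu_*(\beta)\to\sigma$ as $\beta\to\infty$.

*Proof.* (i) Let $0<t<t_0$ and $t/(1+t)\in\Sigma$. Lemma 5.1 and Euler's identity give $2F_t(y)=\beta t\|y\|^2$ for some $y\ne0$. So $M(t,\beta)\le\beta t$, and in particular $\sigma$ is finite. The function $M(\cdot,\beta)$ is then continuous with $M(0,\beta)=\sigma>0$, so (23) has a root in $(0,t]$.

Conversely, let $t$ be a root and let $y$ attain the minimum defining $M$. For every $y'$,

$$F_t(y')-F_t(y)\ge\tfrac{\beta t}2\bigl(\|y'\|^2-\|y\|^2\bigr)\ge\beta t\,y^\top(y'-y).$$

Thus $t/(1+t)\in\Sigma$ by Lemma 5.1. These two implications prove (i).

(ii) The number $t_0$ is nondecreasing in $\beta$. With $t_*=t_*(\beta)$, we have

$$M(t_*,\beta')\le M(t_*,\beta)=\beta t_*<\beta't_*.$$

Hence (23) for $\beta'$ has a root smaller than $t_*$. The statement about $\bar\rho$ follows from Corollary 4.1.

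(iii) If $\beta\ge L$, then $\beta t_0=\beta>2\sigma$. If $\beta<L$, the hypothesis gives $\beta t_0=L-\sqrt{L^2-\beta^2}>2\sigma$.

For $t<t_0$ we have $1-t^2\le2(1-\kappa t)$, so (22) gives $M(t,\beta)\le2\sigma$. Therefore (23) has a root $t_*\le2\sigma/\beta<t_0$. Also by (22),

$$(1-t_*^2)\sigma\le\beta t_*\le\frac{\sigma}{1-\kappa t_*}.$$

Letting $\beta\to\infty$ gives $\beta\mu_*\to\sigma$. ∎

## 6. The LASSO and sharpness of the threshold

Suppose that (3) has a unique solution $x^*$. Put $Q=E^\top E$, $L=\|E\|^2$ and $g=E^\top(d-Ex^*)$. Then $q_1(y)=\frac12\|Ey\|^2$, and $q_2$ is the indicator function of the critical cone

$$\mathcal C=\{y:\ y_j=0\text{ if }|g_j|<\nu;\ \ g_jy_j\ge0\text{ if }|g_j|=\nu\text{ and }x_j^*=0\}.$$

This cone is a subspace exactly when strict complementarity holds. In all cases,

$$\sigma=\min_{y\in\mathcal C,\,\|y\|=1}\|Ey\|^2,\qquad M(t,\beta)=(1-t^2)\min_{y\in\mathcal C,\,\|y\|=1}y^\top Q\Bigl(I-\frac t\beta Q\Bigr)^{-1}y.$$

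**Corollary 6.1.** Suppose that (3) has a unique solution, $\sigma<L/2$ and $\beta>2\sqrt{\sigma(L-\sigma)}$. Then

$$\frac{\sigma}{\beta+\sigma}\le\mu_*\le\frac{2\sigma}{\beta+2\sigma+\sqrt{\beta^2-4\sigma(L-\sigma)}}, \tag{24}$$

with equality on the right if $EE^\top=LI$. Whenever the columns of $E$ with $|g_j|<\nu$ are linearly dependent, we also have

$$\bar\rho(\alpha,\beta)=\max\{1-\alpha\mu_*,\ \alpha-1\}\qquad(0<\alpha<2),$$

so the unique best relaxation factor is $\alpha=2/(1+\mu_*)$.

*Proof.* The penalty is slow by Theorem 5.1(iii). With $\gamma=t/\beta$, the function $\theta\mapsto\theta/(1-\gamma\theta)$ is convex and increasing on $[0,L]$, and is at most $\theta/(1-\gamma L)$ there. Jensen's inequality and this bound give

$$\frac{(1-t^2)\sigma}{1-t\sigma/\beta}\le M(t,\beta)\le\frac{(1-t^2)\sigma}{1-tL/\beta}.$$

The right inequality is an equality if $EE^\top=LI$. At $t=t_*$, the left inequality gives $t_*\ge\sigma/\beta$.

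For $t<t_*$ we have $M(t,\beta)>\beta t$, so the right inequality gives $(L-\sigma)t^2-\beta t+\sigma>0$. Thus $t_*$ is at most the smaller root of this quadratic, and equals it if $EE^\top=LI$. This proves (24).

Now let $h\ne0$ be a small vector in $\ker E$ supported on $\{j:|g_j|<\nu\}$. For $|\theta|\le1$, we have $P_2(z^*+\theta h)=x^*$ and $P_1R_2(z^*+\theta h)=x^*-\theta h$. Hence

$$z^k=z^*+(1-\alpha)^kh \tag{25}$$

is an orbit of (5). So $\bar\rho\ge\alpha-1$, and (21) completes the proof. ∎

The sharpness example rests on a computation in an invariant plane, like the principal-angle analysis of Demanet and Zhang [20].

**Theorem 6.1.** (i) For every $\alpha\in(0,2)$, $\beta>0$ and $\kappa\ge1$, there is a LASSO with a unique solution and $\|E\|^2=\kappa\beta$, together with a GADMM sequence of rate exactly $\rho_0$, such that $\rho_0^{-k}(v^k-v^\infty)$ does not converge.

(ii) For $0<\sigma<L/2$ and $0<\beta\le2\sqrt{\sigma(L-\sigma)}$, there is a LASSO with a unique solution and constants $\sigma,L$ for which $\beta$ is not slow.

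*Proof.* Given $0<\sigma\le L/2$, choose $N\ge2$ so large that $\epsilon=\sqrt{(L-\sigma)/N}<\sqrt\sigma$. Take

$$E=(\sqrt\sigma,\epsilon,\dots,\epsilon)\in\mathbb R^{1\times(N+1)},\qquad d=\sqrt\sigma+\nu/\sqrt\sigma.$$

The unique solution is $x^*=(1,0,\dots,0)$, with $g_1=\nu$ and $|g_j|<\nu$ for $j>1$. The constants of this problem are $\sigma$ and $L$.

Near $z^*$ the iteration is affine, and orbits starting there remain there by nonexpansiveness. The linear part of $R_1R_2$ is

$$B=\Bigl(I-\frac{2E^\top E}{L+\beta}\Bigr)\operatorname{diag}(1,-1,\dots,-1).$$

The plane spanned by $(1,0,\dots,0)$ and $(0,1,\dots,1)$ is invariant, and $B=-I$ on its orthogonal complement. On the plane, $B$ has nonzero off-diagonal entries, trace $2(L-2\sigma)/(L+\beta)$ and determinant $(L-\beta)/(L+\beta)$. Its eigenvalues there are

$$s_\pm=\frac{L-2\sigma\pm\sqrt{\beta^2-4\sigma(L-\sigma)}}{L+\beta}.$$

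(i) Take $L=\kappa\beta$ and $\sigma=\frac12(L-\sqrt{L^2-\beta^2})$. Then $s_+=s_-=1-2\mu_0$, and $B$ has a nontrivial Jordan block. Since the iteration matrix is $(1-\frac\alpha2)I+\frac\alpha2B$, some orbit has error of exact order $k(1-\alpha\mu_0)^k$. This proves the claim when $\rho_0=1-\alpha\mu_0$. When $\rho_0=\alpha-1$, use the alternating orbit (25), which exists because $N\ge2$.

(ii) If $\beta<2\sqrt{\sigma(L-\sigma)}$, then $s_\pm$ are nonreal and $\Sigma=\{1\}$. At equality, $\Sigma=\{\mu_0,1\}$. In both cases $\mu_*\ge\mu_0$. ∎

## 7. Conclusions

For solvable piecewise linear-quadratic problems with one regular block, every GADMM sequence slower than $\rho_0$ has a single real leading term, whether or not the problem is degenerate. The threshold is best possible. For slow penalties, the two trends reported in [4] become exact statements. The worst-case rate equals $1-\alpha\mu_*$ up to $\alpha=2/(1+\mu_*)$. If the first block is smooth and the solution is unique, this rate also increases strictly with $\beta$.

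These results are asymptotic and do not bound the number of iterations before the leading term dominates. They do not determine the rate of sequences at or below $\rho_0$, and we do not claim that the particular instances tested in [4] lie above it.

## REFERENCES

[1] J. Eckstein and D. P. Bertsekas, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program., 55 (1992), pp. 293-318.

[2] D. Han and X. Yuan, Local linear convergence of the alternating direction method of multipliers for quadratic programs, SIAM J. Numer. Anal., 51 (2013), pp. 3446-3457.

[3] W. H. Yang and D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, SIAM J. Numer. Anal., 54 (2016), pp. 625-640.

[4] J. Peng and X. Zhang, Linear convergence rate of the generalized alternating direction method of multipliers for a class of convex minimization problems, preprint.

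[5] A. U. Raghunathan and S. Di Cairano, ADMM for convex quadratic programs: Q-linear convergence and infeasibility detection, arXiv:1411.7288.

[6] K. van Treek, J. F. Peña, J. C. Vera and L. F. Zuluaga, Linear convergence and error bounds for optimization without strong convexity, arXiv:2510.27540.

[7] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas-Rachford splitting and ADMM, IEEE Trans. Automat. Control, 62 (2017), pp. 532-544.

[8] R. Nishihara, L. Lessard, B. Recht, A. Packard and M. I. Jordan, A general analysis of the convergence of ADMM, in Proceedings of the 32nd International Conference on Machine Learning, 2015.

[9] D. Boley, Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs, SIAM J. Optim., 23 (2013), pp. 2183-2207.

[10] J. Liang, J. Fadili and G. Peyré, Local convergence properties of Douglas-Rachford and ADMM, arXiv:1606.02116.

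[11] T. Erseghe, New results on the local linear convergence of ADMM: a joint approach, arXiv:1907.03823.

[12] C. Poon and J. Liang, Trajectory of alternating direction method of multipliers and adaptive acceleration, arXiv:1906.10114.

[13] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control, 6 (1968), pp. 89-108.

[14] J. C. Willems and R. W. Brockett, Some new rearrangement inequalities having application in stability analysis, IEEE Trans. Automat. Control, 13 (1968), pp. 539-549.

[15] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., 26 (2016), pp. 57-95.

[16] S. Agmon and L. Nirenberg, Properties of solutions of ordinary differential equations in Banach space, Comm. Pure Appl. Math., 16 (1963), pp. 121-239.

[17] F. Forni and R. Sepulchre, Differential dissipativity theory for dominance analysis, IEEE Trans. Automat. Control, 64 (2019), pp. 2340-2351.

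[18] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[19] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263-265.

[20] L. Demanet and X. Zhang, Eventual linear convergence of the Douglas-Rachford iteration for basis pursuit, Math. Comp., 85 (2016), pp. 209-238.
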